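# The Price of the Sign in Sign Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign Agnostic Learning (SAL) fits the absolute value of a neural network to the unsigned distance from a shape, and leaves the sign to the network. This presupposes that a network large enough for the unsigned distance is roughly large enough for the signed one. We determine how far this holds for closed surfaces in the unit cube with reach at least $1/n$.

First we give the network the unsigned distance for free, as a gate accurate to $O(\log n)$ bits. In the worst case, a ReLU network with $W$ real weights, depth $L$ and $T$ such gates needs $(T+1)^3WL=\Omega(n^3/\log n)$ to get the sign right on 51% of the volume. This bound is unconditional, holds for topological spheres, and is tight up to logarithmic factors.

For ordinary ReLU networks, the sign costs at most a factor $A\cdot\mathrm{polylog}\,n$, where $A$ measures how densely the surface is folded. A smaller power of $A$, with comparable depth and precision, would refute the non-uniform Strong Exponential Time Hypothesis. With no bound on $A$, finite-precision networks can always be signed at a cost polynomial in their size and $\log n$ if and only if $\oplus\mathsf P\subseteq\mathsf{P/poly}$.

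## 1. Introduction

A closed surface $\mathcal X\subset\mathbb R^3$ has two natural implicit representations: the unsigned distance
$$h(x)=\min_{y\in\mathcal X}\|x-y\|,$$
and the signed distance $\bar h$, equal to $-h$ inside and $h$ outside. The first can be read from raw data, but most applications need the second. Atzmon and Lipman [1] pass from one to the other by minimizing losses such as
$$\mathrm{loss}(f)=\mathbb E_{x\sim D}\,\big||f(x)|-h(x)\big| \tag{1}$$
over ReLU networks, starting from an approximate signed distance to a sphere. They justify this by *plane reproduction* (Theorems 3 and 4 of [1]): for planar data, or locally for locally planar data, the loss has a critical point whose zero level-set is the plane.

A global version of this guarantee would need at least the following: an architecture that can make (1) small also contains, after a modest enlargement, a network with the correct sign. Otherwise no initialization, optimizer or regularizer can succeed. Removing a sign takes two neurons. In this paper we ask what it takes to put the sign back.

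We prove three results for surfaces of reach at least $1/n$.

1. **A tight tradeoff.** For networks that may evaluate a rounded $h$ at $T$ points of their choice, the worst-case cost of the sign is given by $(T+1)^3WL\approx n^3$, up to logarithms. One gate represents $h$, while $\bar h$ takes about $n^{3/4}$ weights at polylogarithmic depth and $n^{3/5}$ at unrestricted depth (Theorem 1).
2. **The geometric parameter.** An ordinary network for $h$ can be signed with overhead nearly linear in the *crowding* of the surface, a multiscale area density. The linear dependence cannot be improved in general. This is unconditional with distance gates, and rests on a standard hypothesis for ordinary networks of comparable depth and precision (Theorem 2).
3. **No global reproduction.** Unless $\oplus\mathsf P\subseteq\mathsf{P/poly}$, there is a sequence of spheres, of exponentially small reach, on which finite-precision networks of polynomial size make (1) exponentially small but cannot maintain 51% sign accuracy. Here $D$ is any distribution on the cube. The complexity assumption is also necessary (Theorem 3).

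## 2. Previous work

### 2.1. Signed and unsigned representations

**Learning from raw data.** SAL was extended to derivatives in [2], together with a minimal length property in the plane. Gropp et al. [3] prove plane reproduction for an eikonal loss with a linear model. Chibane et al. [4] learn the unsigned distance itself. These works do not compare the sizes of the two representations, and we know of no earlier separation between them.

**Recovering the sign.** Mullen et al. [5] estimate signs from the parity of crossings along random rays. Guillard et al. [6] and Stella et al. [7] infer relative signs within a grid cell from an unsigned field. Our upper bounds use both ideas, as well as the empty-ball test behind sphere tracing [8].

### 2.2. Complexity

**Inside and outside.** The link between parity and topological predicates goes back to Minsky and Papert [9]. Villalobos et al. [10] build networks that decide insideness from an image of a curve. For parameterized curves computable in polynomial time, Chou and Ko [11] relate winding numbers to $\#\mathsf P$, and Ko and Yu [12] give a $\oplus\mathsf P$ lower bound for choosing a branch of the square root. These are the closest precedents of Theorem 3. A parameterization supplies an orientation, which our data lacks. Connections between network size and circuit lower bounds appear in [13].

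**Storage and queries.** Without distance gates, Theorem 1 is the familiar tradeoff between weights and depth, obtained by counting sign patterns and by bit extraction [14, 15, 16]. Tradeoffs between stored bits and probes are known for parities and prefix sums [17, 18]. We realize such a problem on a single embedded sphere, and prove the tradeoff when the storage consists of real weights that also steer the queries.

## 3. Signing an unsigned distance

Throughout, $n\ge4$, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

**Surfaces.** Let $\mathcal M_n$ be the class of closed surfaces $\mathcal X\subset[1/n,1-1/n]^3$ that are touched at every point by two open balls of radius $1/n$, one inside and one outside. A *sphere* is a surface homeomorphic to $S^2$.

We call $g$ an *unsigned fit* and $f$ a *signed fit* if, on $[0,1]^3$,
$$|g-h|\le 10^{-4}/n,\qquad |f-\bar h|\le 1/n .$$
The classes $\mathcal M_n$ increase with $n$, so finer accuracies are covered by increasing $n$. The *sign accuracy* of $f$ is the volume of $\{x\in[0,1]^3: f(x)\bar h(x)>0\}$. One of the constants $\pm1$ always has sign accuracy at least $1/2$.

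**Neural architecture.** A *plain network* is a directed acyclic graph with three inputs. Each hidden node applies $\nu(t)=\max(t,0)$ to an affine combination of its predecessors, and the output node is affine. The *weights* are all coefficients and biases. The *depth* is the largest number of non-input nodes on a path.

This includes the MLPs with skip connections of [1]. We omit their final nonlinearity, which preserves signs. Conversely, every plain network can be written as an MLP at polynomial cost.

Weights are arbitrary reals unless a precision or size is mentioned. A network has *precision* $p$ if its weights are multiples of $2^{-p}$ of magnitude at most $2^p$. If it has $W$ weights, its *size* is then $Wp$.

**Distance gates.** A distance gate is a node that forms a point $x\in\mathbb R^3$ from three affine combinations of its predecessors. It returns $\min(h(x),2)$ rounded down to a multiple of $n^{-10}$. It models a frozen unsigned network, or a nearest-distance query to the data. The exponent 10 can be replaced by any larger constant. Every non-input node has a bias, so the depth and the number of gates are at most the number of weights.

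**Crowding.** The crowding of $\mathcal X\in\mathcal M_n$ is the least $A$ such that
$$\mathrm{vol}\{x\in Q: h(x)\le r\}\le A\,r\lambda^2 \tag{2}$$
for all $r\ge1/n$ and all axis-parallel cubes $Q$, where $\lambda$ is the side of $Q$. Taking $\lambda=r$ shows that $A\ge1$. A surface in a horizontal slab of thickness $t$ satisfies
$$A\le tn+2. \tag{3}$$
In particular, $A\le n+2$ always. A convex surface has $A\le12$, since each level set of $\bar h$ has area at most $6\lambda^2$ in $Q$.

**Nested shells.** All our lower bounds use one family of surfaces. The sign at the center of a nest of shells is the parity of their number, whereas the distance from any one point reveals only a few of them. We join the shells into a single sphere by a rule that does not require knowing this parity.

Fix integers $R\ge10$, $m\ge1$ and an even $b\ge2$, and put $M=R+2b+2$. Take an array of cubical cells of side $2M+2$ with integer vertices, either *full* ($m\times m\times m$) or *flat* ($m\times m\times1$). Index its $K$ cells by their coordinates $u$, starting from zero, and let $a_u$ be their centers. We use two kinds of parts.

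- The *shell* of integer radius $r$ is the set of points at distance $1/4$ from $[-r+\frac14,r-\frac14]^3$. It is a cube surface with rounded edges.
- A *tube* joins two parallel flat faces along a perpendicular line. Remove from each face the open disk of radius $1/2$ about the line. Insert a cylinder of radius $1/4$, flared at each end by a revolved quarter circle of radius $1/4$ so that it meets the faces tangentially.

Given bits $z=(z_{u,j})\in\{0,1\}^{K\times b}$, build $\mathcal X_z$ as follows.

1. Around each $a_u$ place *permanent* shells of radii $R,R+2,\dots,M$. Add a shell of radius $R+2j-1$ whenever $z_{u,j}=1$.
2. Join the top faces of consecutive shells, of radii $r<r'$, along the vertical line through $a_u+(2+2(r\bmod3),0,0)$.
3. For each $u\ne0$, let $u'$ be obtained by decreasing the first nonzero coordinate of $u$ by one. Join the outer shells of $u$ and $u'$ along the line through their centers.

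The *core* of cell $u$ is $Q_u=a_u+[-R+1,R-1]^3$. Finally, rescale so that cells have side $1/m$ and the array fills the unit cube or its bottom layer.

**Lemma 1.** *There is an absolute $\rho\in(0,1/4]$ such that the following hold whenever $m(2M+2)\le\rho n$.*

1. *$\mathcal X_z$ is a sphere in $\mathcal M_n$.*
2. *On $Q_u$ we have $(-1)^{\sum_jz_{u,j}}\,\bar h\ge4/n$. The cores of a full array have total volume at least $1-12b/R$.*
3. *For every $x\in\mathbb R^3$, the value $h(x)$ depends on at most three bits of $z$, whose positions are determined by $x$.*
4. *For fixed $z$, the output of a distance gate is determined by the signs of $n^{O(1)}$ polynomials in $x$ of bounded degree.*
5. *If a Boolean circuit of size $S$ computes $(u,j)\mapsto z_{u,j}$, then a circuit of size $\mathrm{poly}(S,p,\log n)$ computes $h$ within $2^{-p}$ on $2^{-p}\mathbb Z^3\cap[0,1]^3$.*

All proofs are in the appendix.

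## 4. Networks with distance gates

**Theorem 1.**

*(a) For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. If $T\ge0$, $W,L\ge1$ and*
$$(T+1)^3\,WL\log n\le c\,n^3,$$
*then there is a sphere in $\mathcal M_n$ on which every network with at most $W$ weights, depth at most $L$ and at most $T$ distance gates has sign accuracy at most $1/2+\delta$.*

*(b) For all integers $1\le T\le n$ and $L\ge1$, every $\mathcal X\in\mathcal M_n$ has a signed fit with $O(T)$ distance gates, depth $\tilde O(L)$, and $\tilde O\big(T+L+n^3/(T^3L)\big)$ weights.*

The network in (b) stores the sign on a grid of spacing about $T/n$, and counts crossings on the way to a nearby grid point. Part (a) says that adaptive queries and arbitrary real weights cannot do substantially better.

Since $T,L\le W$, the theorem determines the worst-case number of weights of a signed fit with gates. It is $\tilde\Theta(n^{3/4})$ at depth $\log^Cn$, for any sufficiently large constant $C$ (take $T\approx n^{3/4}$ and $L=1$). It is $\tilde\Theta(n^{3/5})$ at unrestricted depth (take $T=L\approx n^{3/5}$).

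## 5. Surface reproduction

### 5.1. Surfaces of bounded crowding

The spheres of Theorem 1 have sheets throughout the cube. The next theorem shows that such crowding is necessary for the sign to be expensive.

**Theorem 2.**

*(a) Let $\mathcal X\in\mathcal M_n$ have crowding $A$. If it has a plain unsigned fit with $W$ weights and depth $L$, then it has a plain signed fit with $\tilde O(AW)$ weights and depth $\tilde O(L)$. If the former has precision $p$, the latter has precision $O(Lp+\log n)$. With distance gates, $\tilde O(A)$ weights always suffice.*

*(b) There is $c>0$ such that, if $1/c\le A\le n$ and $WL\log n\le c\,n^2/A^2$, then some sphere in $\mathcal M_n$ of crowding at most $A$ has no signed fit with at most $W$ weights, depth at most $L$ and at most $cA$ distance gates.*

*(c) For each fixed integer $q\ge1$ there are spheres $\mathcal X_k\in\mathcal M_{n_k}$, with $\log n_k\le\mathrm{poly}(k)$ and crowding $O(2^k)$, that have plain unsigned fits of size $\mathrm{poly}(k)$. Any plain signed fit of $\mathcal X_k$ with $W$ weights, depth $L$ and precision $p$ yields a Boolean circuit of size $W\cdot\mathrm{poly}(k,L,p,\log W)$ that decides satisfiability of circuits with $k$ inputs and $k^q$ gates.*

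By (a) and (b), the worst-case number of weights with gates is $\tilde\Theta(A)$ for $1/c\le A\le\sqrt n$.

By (c), replacing $A$ with $A^{1-\gamma}$, $\gamma>0$, in the plain statement of (a) would give satisfiability circuits of size $2^{(1-\gamma)k}\mathrm{poly}(k)$ for every $q$. The non-uniform version of the Strong Exponential Time Hypothesis [19] excludes this already for CNF formulas of bounded width.

### 5.2. General surfaces

The class $\oplus\mathsf P$ consists of the problems that ask whether the number of witnesses accepted by a polynomial-time verifier is odd. The parity version of satisfiability, $\oplus\mathrm{SAT}$, is complete for it. The class $\mathsf{P/poly}$ consists of the problems with circuits of polynomial size. The inclusion $\oplus\mathsf P\subseteq\mathsf{P/poly}$ would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$ and collapse the polynomial hierarchy [20, 21].

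**Theorem 3.**

*(a) For each fixed $\delta\in(0,1/2)$ there are spheres $\mathcal X_k\in\mathcal M_{n_k}$, with $\log n_k\le\mathrm{poly}(k)$, such that:*

- *for every $p$, a plain network of size $\mathrm{poly}(k,p)$ approximates $h$ within $2^{-p}$ on $[0,1]^3$;*
- *any plain network of size $S$ and sign accuracy at least $1/2+\delta$ yields a Boolean circuit of size $\mathrm{poly}(k,S)$ for $\oplus\mathrm{SAT}$ on all inputs of length $k$.*

*(b) The following are equivalent:*

- *there is a polynomial $P$ such that, for all $n$, every $\mathcal X\in\mathcal M_n$ with a plain unsigned fit of size $S$ has a plain signed fit of size $P(S,\log n)$;*
- *$\oplus\mathsf P\subseteq\mathsf{P/poly}$.*

Suppose that $\oplus\mathsf P\not\subseteq\mathsf{P/poly}$. On the spheres of (a), networks of polynomial size achieve SAL loss at most $2^{-k}$ for every distribution on the cube. Yet for any polynomial size bound, there are infinitely many $k$ for which no network within the bound reaches sign accuracy $1/2+\delta$. Plane reproduction therefore cannot be extended to all closed surfaces at polynomial cost, even for surfaces with the topology of the geometric initialization.

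## 6. Conclusions

The cost of the sign is controlled by crowding. For uncrowded surfaces, an architecture that fits the unsigned distance contains the signed one after a polylogarithmic enlargement, as SAL presupposes. For crowded surfaces, even free access to the unsigned distance can leave a cost polynomial in the inverse reach.

**Limitations.** These are worst-case results about representation, and the upper bounds do not say that training finds the signed network. The separations for plain networks are conditional, assume finite precision, and use exponentially small reach. Theorem 3(b) shows that an unconditional superpolynomial separation would prove $\oplus\mathsf P\not\subseteq\mathsf{P/poly}$. Our lower bounds concern inside and outside, so they do not prevent approximating $\mathcal X$ by the two-sided offset $\{h=\varepsilon\}$.

## 7. Appendix

### 7.1. Proof of Lemma 1

We use the unscaled units. After scaling, one such unit has length at least $1/(\rho n)\ge4/n$.

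**Part 1.** Consecutive radii differ by 1 or 2, so they differ modulo 3. Hence the disks removed from any one shell have disjoint closures, and the tubes are disjoint. Thus $\mathcal X_z$ is an embedded $C^{1,1}$ surface. It is a connected sum of spheres along a tree, so it is a sphere.

Every compact embedded $C^{1,1}$ surface has inner and outer tangent balls of some uniform positive radius. For radii at most $1/4$, this condition at a point depends only on the surface within distance $1/2$ of that point. Up to integer translation, only finitely many sets arise as the intersection of some $\mathcal X_z$ with a lattice cube of side 3, over all $R,b,m,z$. One radius $\rho\le1/4$ therefore works for the whole family. The surface also stays one unit from the boundary of the array, so $\mathcal X_z\in\mathcal M_n$.

**Part 2.** The open unit neighborhood of $Q_u$ lies inside the innermost shell and misses $\mathcal X_z$. The downward segment from $a_u+(1,1,0)$ to the bottom of the cell avoids all tubes and removed disks. It crosses each of the $b+2+\sum_jz_{u,j}$ shells once.

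The endpoint of this segment is outside the surface. Indeed, the horizontal plane through it meets $\mathcal X_z$ only in small circles about the center lines, and none of them encloses the endpoint. Since $b$ is even, the sign is as claimed. The cores occupy a fraction
$$\Big(\frac{R-1}{R+2b+3}\Big)^3\ge1-\frac{3(2b+4)}R\ge1-\frac{12b}R$$
of the array.

**Part 3.** Let $Y$ be the union of the permanent shells before any disks are removed. It does not depend on $z$, and each of its points is within $1/2$ of $\mathcal X_z$.

Let $y$ be a point of $\mathcal X_z$ nearest to $x$. If $y'\in[x,y]\cap Y$, then
$$\|x-y'\|+\|y'-y\|=h(x)\le\|x-y'\|+\tfrac12,$$
so $\|y'-y\|\le1/2$. Distinct permanent shells are more than one unit apart. Therefore $[x,y]$ meets at most one of them.

Call the components of $\mathbb R^3\setminus Y$ *chambers*, and choose a chamber $U$ with $x\in\overline U$. Then $y$ lies in $U^+$, the union of $\overline U$ and the open chambers adjacent to $U$. There are three cases.

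- If $U$ lies between the radii $R+2j-2$ and $R+2j$ in cell $u$, then $\mathcal X_z\cap U^+$ depends only on those of $z_{u,j-1},z_{u,j},z_{u,j+1}$ that exist.
- If $U$ is innermost in cell $u$, it depends only on $z_{u,1}$.
- If $U$ is unbounded, it depends on no bits, because there is no optional shell of radius $M-1$.

**Part 4.** The surface is a union of $O(Kb)=O(n^3)$ closed *pieces*, each a tube or a shell with a bounded number of holes. These belong to finitely many fixed semialgebraic families defined over $\mathbb Q$, whose parameters are centers, radii and positions of holes.

By the Tarski–Seidenberg theorem, the statement $\mathrm{dist}(x,\text{piece})\ge t$ is, for each family, a fixed Boolean combination of polynomial inequalities with rational coefficients in $x$, $t$ and the parameters. Apply this to every piece and each of the $O(n^{10})$ thresholds of the gate.

**Part 5.** The cell and chamber of $x$ can be found in polynomial time. If $U$ is bounded, then $\mathcal X_z\cap U^+$ is covered by $O(1)$ pieces, which are determined by three evaluations of the given circuit.

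Suppose $U$ is unbounded. If $x$ lies in a cell, then $h(x)<3$. Otherwise $x$ lies above a cell of a flat array. The highest horizontal plane meeting $\mathcal X_z$ then contains a surface point within horizontal distance 3 of $x$, so $y$ is also within horizontal distance 3. In both cases $y$ lies in that cell or a neighboring one, and the part of $\mathcal X_z\cap U^+$ in these cells is covered by $O(1)$ known pieces.

Binary search on $t$, using the formulas of Part 4, now computes $h(x)$ within $2^{-p}$. ∎

### 7.2. Proofs of Theorems 1(a) and 2(b)

**Lemma 2.** *Fix an array satisfying the hypothesis of Lemma 1. For all $W,L,T$ there is $z$ such that every network with at most $W$ weights, depth at most $L$ and at most $T$ gates has the correct sign on a fraction at most*
$$\frac12+\frac{3T}b+C\sqrt{\frac{WL\log n}K} \tag{4}$$
*of the volume of the cores. Here $C$ is absolute.*

*Proof.* We may assume $L\le W\le K$, and we have $K\le n^3$.

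*Counting.* Fix a surface of the family and $K$ test points. Let $V$ be the set of sign vectors that networks with the given bounds, using the gates of this surface, produce at these points. We claim that
$$\log|V|=O(WL\log n). \tag{5}$$

We follow the layerwise argument of [14, 15]. It uses Warren's bound in the following form [22]: $J\ge W$ polynomials of degree at most $d$ in $W$ real variables take at most $(8edJ/W)^W$ sign vectors in $\{-1,0,1\}^J$.

There are $n^{O(W)}$ choices of graph and node types. Fix one. Suppose its weight space has been partitioned so that, on each part, every node of depth less than $l$ computes at every test point a polynomial in the weights of degree less than $l$. For $l=1$ the trivial partition does this.

On each part, the affine combinations entering nodes of depth $l$ have degree at most $l$. By Lemma 1(4), their signs and the outputs of the gates at depth $l$ are determined by the signs of $KWn^{O(1)}$ polynomials of degree $O(L)$. Refining by these signs splits the part into $n^{O(W)}$ parts. On each of them, a gate is constant and a ReLU is zero or its argument. After $L$ rounds the output signs are fixed, which proves (5).

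*Erasing.* Assign an arbitrary admissible network $f_z$ to each $z$. It suffices to bound its expected accuracy for uniform $z$.

Independently of $z$, choose a uniform offset $w\in Q_0-a_0$ and independent uniform indices $j_u\in\{1,\dots,b\}$. The test points are $x_u=a_u+w$. Let $z'$ be $z$ with each bit $(u,j_u)$ set to zero.

Evaluate $f_z$ at $x_u$ using the gates of $\mathcal X_z$. By Lemma 1(3), the gate queries involve at most $3T$ bit positions. These positions are determined by $(z,w)$, so each is erased with probability $1/b$. If none is erased, induction along the network shows that the gates of $\mathcal X_{z'}$ give the same evaluation. Replacing the gates therefore changes the expected fraction of correct answers by at most $3T/b$.

After the replacement, the vector of answers belongs to the set $V$ determined by $(z',w)$. Conditionally on $z'$, $w$ and the indices, the erased bits are independent and uniform. By Lemma 1(2), so are the correct signs for $\mathcal X_z$.

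Replace zero entries of the vectors in $V$ by $+1$, which can only increase agreement. Each fixed vector then agrees with the correct signs on an average of $K$ independent fair coins. By Hoeffding's lemma, the expected maximum of these averages is at most $1/2+\sqrt{\ln|V|/(2K)}$. Together with (5), this gives (4). ∎

*Proof of Theorem 1(a).* Use a full array with
$$b=2\lceil6(T+1)/\delta\rceil,\qquad R=\lceil48b/\delta\rceil,\qquad m=\lfloor\rho n/(2M+2)\rfloor .$$
For small $c$, the hypothesis gives $m\ge1$ and $K=m^3\ge c_\delta n^3/(T+1)^3$, where $c_\delta>0$ depends only on $\delta$. The complement of the cores has volume at most $\delta/4$, and $3T/b\le\delta/4$. The last term of (4) is at most $C\sqrt{c/c_\delta}$, which is at most $\delta/4$ for small $c$. ∎

*Proof of Theorem 2(b).* Use a flat array with $R=10$, $m=\lceil2n/A\rceil\le3n/A$ and $b=2\lfloor\rho A/48\rfloor$. For $A$ above an absolute constant, $2M+2=26+4b\le\rho A/3$, so Lemma 1 applies. By (3), the crowding is at most $n/m+2\le A$.

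Since $K\ge4n^2/A^2$, the bound (4) is less than 1 for small $c$. But by Lemma 1(2), a signed fit has the correct sign throughout the cores. ∎

### 7.3. Proofs of Theorems 1(b) and 2(a)

In this section the cube is rescaled to $[0,N]^3$, where $N$ is a power of two, and $G=\{0,\dots,N\}^3$.

The first lemma combines bit extraction with a median of shifted copies, a device used in [23].

**Lemma 3.** *Let $\phi$ be 1-Lipschitz on $[0,N]^3$. Suppose a Boolean circuit of size $S$ and depth $d$ computes $\phi$ on $G$ within $\beta$, as a fixed-point number with $O(\log N)$ bits. Then a plain network with $O(S+\log N)$ weights, depth $O(d+\log N)$ and precision $O(\log N)$ approximates $\phi$ within $\beta+2$ on $[0,N]^3$.*

*Proof.* The ramp $H(t)=\nu(8t+1)-\nu(8t)$ is 1 for $t\ge0$ and 0 for $t\le-1/8$. Let $y\in[0,N+1)$ have fractional part outside $(7/8,1)$. Then the steps
$$\epsilon_i=H(y-2^i),\qquad y\leftarrow\nu(y-2^i\epsilon_i),\qquad i=\log_2N,\dots,0,$$
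produce the bits of $\lfloor y\rfloor$. The circuit is simulated exactly on bits using $\mathrm{NAND}(s,t)=1-\nu(s+t-1)$.

Apply this to the seven points $x+\frac j8(1,1,1)$, $j=0,\dots,6$. Each coordinate has a forbidden fractional part for at most one $j$. At least four copies therefore evaluate the circuit at a grid point within $\sqrt3$ of $x$. The median of the seven outputs, computed by a fixed network of maxima and minima, is within $\beta+2$ of $\phi(x)$. ∎

Now let $\mathcal X\in\mathcal M_n$ and $100n\le N<200n$. The surface has tangent balls of radius 100 and stays at least 100 units from the boundary of the cube.

Take a gate or an unsigned fit, rescale its output, clip it to $[0,2N]$, and round it down to a multiple of $1/32$. The result $\tilde h$ satisfies $|\tilde h-h|\le1/10$ on the cube.

The circuit in Lemma 3 may also call $\tilde h$ at points of $\frac1{16}\mathbb Z^3$ given in binary. A call costs one gate or one copy of the unsigned fit, followed by bit extraction. Only finitely many answers occur, so a sufficiently steep ramp makes this extraction exact. For a fit of depth $L$ and precision $p$, the answers are multiples of $2^{-O(Lp+\log n)}$, and slope $2^{O(Lp+\log n)}$ suffices.

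**Lemma 4.** *There is $\chi:G\to\{\pm1\}$ such that $|\chi\tilde h-\bar h|\le5$ on $G$, and $\chi=\operatorname{sign}\bar h$ wherever $h\ge3$. For grid neighbors $v,v'$, the edge sign $\chi(v)\chi(v')$ is computed by a circuit of size $\tilde O(1)$ with $O(1)$ calls to $\tilde h$.*

*Proof.* Let $a(v)$ be the first of $v,\ v\pm6e_1,\ v\pm6e_2,\ v\pm6e_3$ at which $\tilde h\ge2$.

To see that it exists, suppose $\tilde h(v)<2$. Then $v$ lies on the segment from a nearest surface point to the center $o$ of a tangent ball of radius 100, and $d=\|v-o\|\in(97,100]$. Some $e\in\{\pm e_i\}$ satisfies $\langle e,o-v\rangle\ge d/\sqrt3$. Then
$$\|v+6e-o\|^2\le d^2-4\sqrt3\,d+36\le(d-3)^2,$$
so $h(v+6e)\ge3$.

Set $\chi(v)=\operatorname{sign}\bar h(a(v))$. If $\tilde h(v)\ge2$, this is the true sign at $v$. Otherwise $\tilde h(v)+h(v)<5$. This proves the first two assertions.

For neighbors $v,v'$, the points $a=a(v)$ and $a'=a(v')$ are at most 13 apart and satisfy $h\ge1.9$. Take 17 equally spaced points on $[a,a']$, including its ends. If $a$ and $a'$ are on opposite sides, one of these points has $h\le1/2$.

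If they are on the same side, then $h\ge1$ on the whole segment. Otherwise some $w\in[a,a']$ is within 101 of the center $o$ of a tangent ball of radius 100 on the other side. Both $a$ and $a'$ are at least $101.9$ from $o$, which gives the contradiction
$$\|w-o\|^2\ge101.9^2-13^2/4>101^2.$$
Thus the edge sign is $-1$ exactly when one of the 17 points has $\tilde h\le3/4$. ∎

In particular, $\chi=1$ on the boundary of the cube, and every edge at a point with $h\ge4$ has sign $+1$. By Lemma 3, any circuit for $\chi$ gives a signed fit: in the original units the error is at most $7/N<1/n$.

*Proof of Theorem 1(b).* Store the $B=O(n^3/T^3)$ values of $\chi$ on $G\cap T\mathbb Z^3$. Given $v\in G$, join it to $T\lfloor v/T\rfloor$ by changing one coordinate at a time. This path has fewer than $3T$ edges. Compute their signs in parallel, and multiply them and the stored value along a binary tree. Apart from the table, this takes $O(T)$ calls, $\tilde O(T)$ weights and depth $\tilde O(1)$.

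Store the table, as in [14], in $\lceil B/L\rceil$ integers $w_j$ of $L$ bits each. For an address consisting of a word index $s$ and a bit index $i$, compute
$$w_s=\sum_jw_j\,\nu(1-|s-j|).$$
Extract its bits $\epsilon_l$ as in Lemma 3, and return $\sum_l\nu(\epsilon_l-|i-l|)=\epsilon_i$. This takes $\tilde O(B/L+L)$ weights and depth $\tilde O(L)$. ∎

*Proof of Theorem 2(a).* Write $N=2^k$. It suffices to compute $\chi$ on $\{0,\dots,N-1\}^3$ by a circuit of size $\tilde O(A)$ and depth $\tilde O(1)$, counting a call to $\tilde h$ as one operation.

*A random path.* Given $v$, let
$$G_i=2^i\lfloor v/2^i\rfloor+\{0,\dots,2^i-1\}^3,\qquad 0\le i\le k.$$
These sets are nested. Choose $v_i\in G_i$ using independent uniform offsets, so that $v_0=v$. Join $v_{i-1}$ to $v_i$ by changing one coordinate at a time, and join $v_k$ straight to the face $x_1=0$. Then $\chi(v)$ is the product of the edge signs along these $3k+1$ segments.

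Each segment lies on an axis-parallel row of some $G_i$. The two coordinates that specify this row are independent, and each is uniform on at least $2^{i-1}$ values. Hence any given row is used with probability at most $4^{1-i}$.

*Searching a row.* Call a dyadic interval of $2^t$ points in a row *active* if its first point has $\tilde h\le2^t+4$. All points of an inactive interval have $h\ge4$, so all edges at these points have sign $+1$.

Start from the whole row, and repeatedly discard the inactive intervals and bisect the rest. The surviving single points include the first endpoint of every edge of sign $-1$. Testing the edges of the segment that start at these points gives the product along the segment.

*Counting active intervals.* If $w$ belongs to an active interval of $2^t$ points, then $h\le200\cdot2^t$ on $w+[0,1]^3$. This radius exceeds $N/n$, so (2) applies. It shows that $G_i$ contains at most $200A\,2^t4^i$ such points.

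The rows in one direction therefore contain at most $200A\,4^i$ active intervals of this length. Our random row contains at most $800A$ of them in expectation. There are at most $J=(3k+1)(k+1)$ pairs of a segment and a length. By Markov's inequality, with probability at least $1/2$ every list of active intervals has at most $1600AJ$ entries.

*The circuit.* Use lists of this capacity, and report failure on overflow. After each bisection, test all intervals in parallel and move the active ones to the front. Batcher's network [24] sorts $B$ entries with $O(B\log^2B)$ comparators in depth $O(\log^2B)$. Since $A\le n+2$, the whole circuit has size $\tilde O(A)$ and depth $\tilde O(1)$. It is correct whenever it does not report failure.

Finally, run $3k+1$ copies with independent offsets. The probability that all copies fail on some $v$ is at most $N^32^{-3k-1}<1$. Fix offsets for which this does not happen, and return the answer of the first successful copy. ∎

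### 7.4. Proofs of Theorems 2(c) and 3

Both proofs encode a Boolean circuit $E(u,y)$, with $y\in\{0,1\}^\mu$ and $\mu\ge1$, as a surface. Pad $u$ with unused bits so that it indexes the cells of a full or flat array with $m$ a power of two. Set
$$b=2^\mu,\qquad z_{u,y}=E(u,y),\qquad n=\lceil m(2M+2)/\rho\rceil .$$
By Lemma 1(2), the sign on $Q_u$ gives $\bigoplus_yE(u,y)$. By Lemma 1(5) and Lemma 3 with $N=2^{p+2}$, a plain network of size $\mathrm{poly}(|E|,p,\log n)$ approximates $h$ within $2^{-p}$.

*Proof of Theorem 2(c).* Let $u$ describe a circuit with $k$ inputs and $k^q$ gates, together with a system of $O(k)$ affine equations over $\mathbb F_2$. Let $E(u,y)=1$ if $y\in\{0,1\}^k$ satisfies both. Use a flat array with $R=10$. Then $\log n\le\mathrm{poly}(k)$, and (3) bounds the crowding by $n/m+2=O(2^k)$.

The centers $a_u$ are dyadic points with $\mathrm{poly}(k)$ bits. When a signed fit is evaluated there, all intermediate values have $\mathrm{poly}(k,L,p,\log W)$ bits. This gives a circuit of size $W\cdot\mathrm{poly}(k,L,p,\log W)$ for $\bigoplus_yE(u,y)$.

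For an unsatisfiable instance, this parity is 0 for every system. For a satisfiable instance, the Valiant–Vazirani theorem [20] says that a random system, drawn from a distribution depending only on $k$, leaves exactly one solution with probability $\Omega(1/k)$. There are $2^{\mathrm{poly}(k)}$ instances. By a union bound, some fixed list of $\mathrm{poly}(k)$ systems contains a successful one for every satisfiable instance. The OR of the corresponding parities decides satisfiability. ∎

For Theorem 3 we need a parity that is hard on average. The next lemma is the standard combination of polynomial interpolation [25] with Yao's XOR lemma.

**Lemma 5.** *For fixed $\delta\in(0,1/2)$ there are circuits $E_k(u,y)$ of size $\mathrm{poly}(k)$ with the following property. Any circuit of size $S$ that computes $\bigoplus_yE_k(u,y)$ for at least a $1/2+\delta$ fraction of $u$ yields a circuit of size $\mathrm{poly}(k,S)$ for $\oplus\mathrm{SAT}$ on all inputs of length $k$.*

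*Proof.* Write $\oplus\mathrm{SAT}$ on $\{0,1\}^k$ as $\phi(x)=\bigoplus_yC(x,y)$, with $C$ of polynomial size. Let $t$ be the least power of two with $2^t\ge k+2$, and let $\mathbb F$ be the field of order $2^t$. The polynomial
$$\Phi(v)=\sum_{x\in\{0,1\}^k}\phi(x)\prod_{i=1}^k(1+x_i+v_i),\qquad v\in\mathbb F^k,$$
extends $\phi$ and has degree at most $k$. Let $\psi(v,i)$ be the $i$-th coordinate of $\Phi(v)$ in a basis over $\mathbb F_2$. By linearity, $\psi$ is the parity over $(x,y)$ of a circuit of polynomial size.

Put $\beta=1/(3t(k+1))$. A circuit that computes $\psi$ on a $1-\beta$ fraction of inputs gives $\Phi$ outside a fraction $1/(3(k+1))$ of $\mathbb F^k$. For uniform $w\in\mathbb F^k$, interpolate $\Phi(x)$ from the values $\Phi(x+\lambda w)$ at $k+1$ distinct nonzero $\lambda$. This succeeds with probability at least $2/3$ for every $x$. Taking the majority of $O(k)$ repetitions and fixing the randomness gives a circuit for $\phi$.

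We use the XOR lemma in the following form [26]. Let $\psi$ have $a$ input bits, let $\beta\ge1/\mathrm{poly}(a)$, and let $(1-2\beta)^r\le\delta$. Then a circuit of size $S$ computing $\psi(u_1)\oplus\dots\oplus\psi(u_r)$ on a $1/2+\delta$ fraction of inputs yields a circuit of size $\mathrm{poly}(S,a,r,1/\delta)$ computing $\psi$ on a $1-\beta$ fraction.

Here $r=\mathrm{poly}(k)$ suffices. The $r$-fold XOR is again the parity of a circuit of polynomial size, with the index of the copy added to the witness. This circuit is $E_k$. ∎

*Proof of Theorem 3(a).* Apply Lemma 5 with $\delta/2$, and encode $E_k$ in a full array with $R=\lceil24b/\delta\rceil$. Then $\log n\le\mathrm{poly}(k)$, and the unsigned networks were constructed above.

Let $f$ have size $S$ and sign accuracy at least $1/2+\delta$. The cores have volume at least $1-\delta/2$. Hence, for uniform $u$ and a uniform offset $w\in Q_0-a_0$, the sign of $f(a_u+w)$ is correct with probability at least $1/2+\delta/2$.

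We must fix an offset with a short description. For each activation pattern, the argument of each node is an affine function of the input whose coefficients have $\mathrm{poly}(S)$ bits. Take the zero planes of all these functions that are nonconstant, translate them by every $-a_u$, and use them to cut $Q_0-a_0$ into polytopes.

In the interior of each polytope, all the signs of $f(a_u+w)$ are constant. Some polytope of full dimension is therefore correct for at least a $1/2+\delta/2$ fraction of $u$. The centroid of four affinely independent vertices of this polytope is an interior rational point $w$ with $\mathrm{poly}(k,S)$ bits.

Exact evaluation of $f(a_u+w)$ is now a circuit of size $\mathrm{poly}(k,S)$. Fix the padding bits of $u$ to their best values and apply Lemma 5. ∎

*Proof of Theorem 3(b).* Suppose the polynomial $P$ exists, and apply it to the spheres of (a) with $\delta=1/4$. They then have signed fits of size $\mathrm{poly}(k)$. These fits have the correct sign on all cores, so their sign accuracy is at least $7/8$. By (a), $\oplus\mathrm{SAT}$ has circuits of polynomial size, and so $\oplus\mathsf P\subseteq\mathsf{P/poly}$.

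Conversely, suppose $\oplus\mathsf P\subseteq\mathsf{P/poly}$. The edge test of Lemma 4 runs in polynomial time given a finite-precision network $g$, the number $N$ in binary, and an edge. Let it return $+1$ if $a(v)$ or $a(v')$ is undefined, so that it is defined for every $g$.

Consider the following problem: given $(g,N,v)$, does the test return $-1$ on an odd number of edges of the straight path from $v$ to the face $x_1=0$? This problem is in $\oplus\mathsf P$, so it has circuits of polynomial size.

If $g$ is an unsigned fit of size $S$, the answer determines $\chi(v)$. Fixing the inputs $g$ and $N$ thus gives a circuit of size $\mathrm{poly}(S,\log n)$ for $\chi\tilde h$ on $G$. By Lemmas 3 and 4, it yields a plain signed fit of size $\mathrm{poly}(S,\log n)$. ∎
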